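# The Cost of Squared Slack Variables for General-Purpose First-Order Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Squared slack variables allow a conic problem to be handed to a solver that knows nothing about cones. We study what this ignorance costs. Consider a smooth convex function with a bounded level set, minimized over free variables and a product of second-order cones, and substitute Jordan squares for the conic variables. A method that knows the cones reaches accuracy $\varepsilon$ with about $\varepsilon^{-1/2}$ gradient evaluations. We prove that, when there are many cones, every deterministic first-order solver that does not depend on the choice of orthonormal coordinates needs order $\varepsilon^{-2/3}$ evaluations in the worst case. We also construct such a solver which, from an interior starting point, attains this order up to logarithmic factors when the cones have dimension at most two. This includes classical squared slack variables. For cones of any dimension, the same exponent is attained under a condition at the vertices, and the exponent $3/2$ is attained without it. Neither strict complementarity nor a second-order sufficient condition is required.

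**Keywords:** Acceleration, lower complexity bounds, oracle complexity, second-order cone programming, slack variables.

## 1 Introduction

A second-order cone constraint $g(x)\in\mathcal K$ can be written as $g(x)=y\circ y$, where $\circ$ is the Jordan product. Fukuda and Fukushima [10] studied this reformulation because it makes *general-purpose* nonlinear programming solvers applicable to conic problems. They related the Karush-Kuhn-Tucker points of the two problems under second-order sufficient conditions. In their experiments, an augmented Lagrangian solver applied to the reformulation was sometimes faster and sometimes slower than a conic method. This leaves a basic question: how much efficiency is necessarily lost when the cone is hidden from the solver?

Later work has mostly concerned the correspondence between stationary points [7, 8, 12, 13]. For scalar slack variables, Ding and Wright [7] also obtain complexity bounds by transferring results on approximate second-order points of nonconvex problems. In the scalar convex case, the gradient flow in the squared variables is an entropic mirror flow [2, 17], which leads to a time bound of order $\varepsilon^{-1}$. To our knowledge, no better order that is essentially free of the dimension was known for a solver that ignores the structure. The theory of hidden convexity in [9] does not apply, because it requires a change of variables with a Lipschitz inverse. On the other hand, methods that use the cone attain the order $\varepsilon^{-1/2}$ [16].

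We study the question for the function $f(x,y\circ y)$, where $f$ is smooth and convex. This is the form of the augmented Lagrangian subproblems of the reformulation in [10] when the objective is convex and $g$ is affine. By a general-purpose solver we mean a deterministic first-order method that must work in every orthonormal coordinate system. We assume a bounded level set and an interior starting point.

For cones of dimension at most two, we prove that the worst-case number of evaluations is $\varepsilon^{-2/3}$, up to logarithmic factors. Thus the optimal error after $k$ evaluations is essentially $k^{-3/2}$. Acceleration survives the loss of convexity and the saddle points created by the slack variables, but the full rate $k^{-2}$ does not. The lower bound holds for cones of all dimensions, provided that there are polynomially many of them. For cones of dimension three or more, we obtain the exponent $2/3$ when the cones that are nonzero at a solution stay away from their vertices on a level set. Without this condition we prove only the exponent $3/2$.

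Some of our tools are borrowed. Accelerated minimization of proximal subproblems of a nonconvex function is used in [5], and our logarithmic potential is suggested by mirror descent. The lower bound uses chain functions and a resisting oracle [6, 15], with nested chains as in [14]. The new ingredient in the upper bound is that a regularization of size $\sigma$ keeps its convexifying effect until the objective has decreased by about $\sigma^2$. In the lower bound, it is that a convex function can hide each slack variable in its own eigenvector problem, and can force these problems to be solved one after another.

Section 2 states the problem and the model of computation. Section 3 presents the solver and the upper bounds. Section 4 gives the lower bound and the main theorem, and Section 5 contains final remarks.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $\mathcal K:=\mathcal K_1\times\dots\times\mathcal K_r\subset\mathbb R^m$, where
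$$\mathcal K_i:=\{(z_0,\bar z)\in\mathbb R\times\mathbb R^{m_i-1}: z_0\ge\|\bar z\|\}.$$
The case $m_i=1$ gives $\mathcal K_i=\mathbb R_+$. The $i$-th block of $z\in\mathbb R^m$ is $z_i$, and its first entry is $z_{i0}$. We write $a\succeq b$ if $a-b$ belongs to the relevant cone.

On each block, the Jordan product is $a\circ b:=(\langle a,b\rangle,a_0\bar b+b_0\bar a)=\operatorname{Arw}(a)b$, with identity $\mathbf e:=(1,0)$. We recall some facts from [1]. The cone is the set of Jordan squares. A vector $a$ has spectral values $\eta_1(a):=a_0-\|\bar a\|$ and $\eta_2(a):=a_0+\|\bar a\|$. Its spectral vectors $c^{(1)},c^{(2)}$ are nonzero elements of the cone with
$$c^{(1)}+c^{(2)}=\mathbf e,\qquad a\circ c^{(j)}=\eta_j(a)c^{(j)}.$$
For $m_i=1$, we take both to be $1/2$. The symmetric matrix $\operatorname{Arw}(a)$ equals $a_0I$ on the orthogonal complement of the spectral vectors, which is trivial if $m_i\le2$. In particular, $\|\operatorname{Arw}(a)\|\le\sqrt2\|a\|$.

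Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be convex and differentiable. We consider the problem
$$\underset{x,z}{\text{minimize}}\quad f(x,z)\qquad\text{subject to}\quad z\in\mathcal K,\tag{P1}$$
and its reformulation
$$\underset{w=(x,y)}{\text{minimize}}\quad F(w):=f(x,y\circ y).\tag{P2}$$
Their common optimal value is denoted by $F^*$, and $F(w)-F^*$ is called the *gap* of $w$. Since $\|y\|^2=\sum_i(y\circ y)_{i0}$, the natural norm for (P1) is $\|(x,z)\|_1:=\|x\|+\sum_i\|z_i\|$. Its dual norm $\|\cdot\|_\infty$ is the largest Euclidean norm of a block.

**Assumption 2.1.** *The starting point $w^0=(x^0,y^0)$ and the constants $L,R\ge1$ and $\eta\in(0,1]$ satisfy the following conditions.*

- (a) *$y^0\succeq\eta\mathbf e$.*
- (b) *$\|w\|\le R$ whenever $F(w)\le F(w^0)+1$.*
- (c) *On the ball $\|(x,z)\|_1\le2(R+3)^2$, we have $\|\nabla f\|_\infty\le L$, and $\nabla f$ is $L$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.*

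Condition (c) follows from its Euclidean counterpart. If all $m_i=1$, then $F$ is invariant under sign changes, so (a) can be replaced by $|y_i^0|\ge\eta$ for all $i$.

**Definition 2.2.** *A general-purpose solver is a deterministic algorithm that receives $\varepsilon,L,R,\eta$, the point $U^\top w^0$, and an oracle for the value and gradient of $q\mapsto F(Uq)$, where $U$ is an unknown orthogonal matrix. It reaches accuracy $\varepsilon$ within $k$ evaluations if, for every $U$, one of its first $k$ queries $q$ satisfies $F(Uq)\le F^*+\varepsilon$.*

Steepest descent, momentum methods, conjugate gradient methods, and quasi-Newton methods initialized with a multiple of the identity behave in the same way for every $U$. The definition does not let a method benefit from the original coordinates, as diagonal scaling may.

We will need two lemmas. For $y\in\operatorname{int}(\mathcal K_i)$, let $\log y:=\sum_j(\log\eta_j(y))\,c^{(j)}$.

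**Lemma 2.3.** *The following statements hold.*

- (a) *If $a\in\operatorname{int}(\mathcal K_i)$ and $a\circ y\succeq\beta\mathbf e$ with $\beta\ge0$, then $y\succeq(\beta/\eta_2(a))\mathbf e$. In particular, $\operatorname{Arw}(a)^{-1}\mathcal K_i\subseteq\mathcal K_i$.*
- (b) *For $z\in\mathcal K_i$, the function $\psi(y):=\langle z,\log y\rangle$ is concave on $\operatorname{int}(\mathcal K_i)$, and*
$$\|\nabla\psi(y)-\operatorname{Arw}(y)^{-1}z\|\le2\Big(1+\log\frac{\eta_2(y)}{\eta_1(y)}\Big)\frac{\|z\|}{\|y\|}.$$
*The left-hand side vanishes if $m_i\le2$.*

*Proof.* For (a), let $c$ be the first spectral vector of $y$. Then $\eta_1(y)\langle a,c\rangle=\langle a\circ y,c\rangle\ge\beta\langle\mathbf e,c\rangle$, while $0<\langle a,c\rangle\le\eta_2(a)\langle\mathbf e,c\rangle$.

For (b), any two vectors lie in a subalgebra that embeds in the symmetric $2\times2$ matrices. Concavity thus follows from the operator concavity of the logarithm [3]. The Jacobian of $\log y$ is symmetric. It has eigenvalue $1/\eta_j$ on $c^{(j)}$ and eigenvalue $(\log\eta_2-\log\eta_1)/(\eta_2-\eta_1)$ on the orthogonal complement, read as $1/\eta_1$ if $\eta_1=\eta_2$ [11]. So it differs from $\operatorname{Arw}(y)^{-1}$ only on that complement, where the latter has eigenvalue $1/y_0$. Considering the cases $\eta_1\ge\eta_2/2$ and $\eta_1<\eta_2/2$ shows that both numbers lie in $(0,\,2(1+\log(\eta_2/\eta_1))/\eta_2]$. Finally, $\eta_2\ge\|y\|$. $\square$

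Define
$$s(w):=\nabla_zf(x,y\circ y),\qquad \nu(w):=\min\{\nu\ge0:s(w)+\nu\mathbf e\in\mathcal K\}.$$
Then $\nabla_yF(w)=2s(w)\circ y$ and $|\nu(w)-\nu(w')|\le\sqrt2\|s(w)-s(w')\|_\infty$. The number $\nu(w)$ measures how far the multiplier estimate $s(w)$ is from the cone. It also controls the nonconvexity of $F$.

**Lemma 2.4.** *Suppose that Assumption 2.1 holds.*

- (a) *On the ball $\|w\|\le R+3$, the norm and the Lipschitz constant of $\nabla F$ are bounded by a number $\Lambda\ge1$ depending only on $L$ and $R$.*
- (b) *For all $w,w'$, there exists $D(w',w)\ge0$ such that*
$$F(w')\ge F(w)+\langle\nabla F(w),w'-w\rangle-\nu(w)\|w'-w\|^2+D(w',w).\tag{2.1}$$
*If both points lie in the above ball, then $D(w',w)\ge\|s(w')-s(w)\|_\infty^2/(2L)$.*

*Proof.* Item (a) follows from $\|s\circ y\|\le\sqrt2\|s\|_\infty\|y\|$ and $\sum_i\|y_i\circ y_i-y_i'\circ y_i'\|\le\sqrt2\|y+y'\|\|y-y'\|$.

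For (b), put $\xi:=(x,y\circ y)$, define $\xi'$ similarly, and let $D:=f(\xi')-f(\xi)-\langle\nabla f(\xi),\xi'-\xi\rangle$. With $d:=y'-y$, we have $y'\circ y'-y\circ y=2y\circ d+d\circ d$ and $\langle s(w),d\circ d\rangle\ge-\nu(w)\|d\|^2$. This gives (2.1).

The function $f-\langle\nabla f(\xi),\cdot\rangle$ is minimized at $\xi$. Let $\gamma:=\|\nabla f(\xi')-\nabla f(\xi)\|_\infty$. A steepest descent step for this function from $\xi'$, of length $\gamma/L\le2$ in $\|\cdot\|_1$, stays in the ball of Assumption 2.1(c). It decreases the function by at least $\gamma^2/(2L)$, so $D\ge\gamma^2/(2L)$. $\square$

## 3 Upper Bounds on the Number of Evaluations

In this section, Assumption 2.1 holds and $\varepsilon\in(0,1]$. We use the parameters
$$\ell:=C_1\log\frac2{\varepsilon\eta},\qquad\tau:=\exp(-\ell),\qquad M:=\lceil200\ell\rceil,\qquad\theta:=M^{-3},$$
where $C_1$ is sufficiently large in terms of $L$ and $R$. The letter $C$ denotes constants that depend only on $L$ and $R$, and not on $C_1$. We write $A\lesssim B$ if $A\le C\ell^pB$ for an absolute constant $p$. Note that a large $C_1$ makes $M$ large, and makes $1/\tau$ larger than any fixed polynomial in $\ell/(\varepsilon\eta)$.

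A *proximal step* from $w$ with parameter $\sigma$ approximately minimizes
$$G(u):=F(u)+\sigma\|u-w-\tau w^0\|^2$$
by Nesterov's method [15]. With $\Lambda_\sigma:=\Lambda+2\sigma$, $\alpha:=(\sigma/\Lambda_\sigma)^{1/2}$ and $u_0=v_0=w$, it computes
$$q_j:=\frac{u_j+\alpha v_j}{1+\alpha},\qquad u_{j+1}:=q_j-\frac{\nabla G(q_j)}{\Lambda_\sigma},\qquad v_{j+1}:=(1-\alpha)v_j+\alpha q_j-\frac\alpha\sigma\nabla G(q_j).$$
It returns the first $w^+=u_j$ with $\|\nabla G(u_j)\|\le\sigma\tau\eta/2$.

**Algorithm 3.1.** Set $w:=w^0$ and $\sigma:=M^2$, and repeat the following *stage*.

1. Perform $M$ successive proximal steps with parameter $\sigma$, replacing $w$ by $w^+$ each time. If some step gives $\|\nabla F(w^+)\|^2>\theta\sigma^3/8$, keep that step, end the stage, and call the stage *failed*.
2. Replace $\sigma$ by $2\sigma$ if the stage failed, and by $\sigma/2$ otherwise.

The algorithm uses only norms and linear combinations of the starting point and the gradients. It is therefore a general-purpose solver, and we may analyze it with $U=I$. We first show that the inner iterations behave as if $G$ were strongly convex.

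**Lemma 3.2.** *Assume that $\|w\|\le R$, $\varepsilon/(3R^2)\le\sigma\le M^2$, $\nu(w)\le\sigma/3$ and $\|\nabla F(w)\|^2\le\theta\sigma^3$. Then the proximal step uses $\lesssim\sigma^{-1/2}$ evaluations. Moreover, with $d:=w^+-w$, the following statements hold.*

- (a) *$\|s(w^+)-s(w)\|_\infty\le C\sqrt\theta\,\sigma$ and $\nu(w^+)\le\sigma/2$.*
- (b) *$\nabla F(w^+)=-2\sigma(d-p)$, where $p=(p_x,p_y)$ satisfies $\|p\|\le2R\tau$ and $p_y\succeq(\tau\eta/2)\mathbf e$.*
- (c) *$F(w^+)\le F(w)-\sigma\|d\|^2+2\sigma\|p\|^2$.*
- (d) *$\|\nabla F(w^+)\|^2\le8\theta\sigma^3$.*

*Proof.* If $\nu(q)\le\sigma/2$, then (2.1) gives, for every $u$,
$$G(u)\ge G(q)+\langle\nabla G(q),u-q\rangle+\frac\sigma2\|u-q\|^2+D(u,q).\tag{3.1}$$
The choice of $\tau$ ensures that $\|\nabla G(w)\|^2\le2\theta\sigma^3$. Taking $q=w$ in (3.1), we obtain
$$\frac\sigma4\|u-w\|^2+D(u,w)\le G(u)-G(w)+2\theta\sigma^2.\tag{3.2}$$
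Since $\theta\sigma\le1/M$, it follows from Lemma 2.4(b) that
$$G(u)\le G(w)+C\theta\sigma^2\ \Longrightarrow\ \begin{cases}\|u-w\|^2\le C\theta\sigma\le1,\\ \|s(u)-s(w)\|_\infty\le C\sqrt\theta\,\sigma,\\ \nu(u)\le\sigma/2.\end{cases}\tag{3.3}$$
From such a point $u$, the step $-\nabla G(u)/\Lambda_\sigma$ has length at most $2$. By Lemma 2.4(a), it decreases $G$ by at least $\|\nabla G(u)\|^2/(2\Lambda_\sigma)$.

By (3.2), $G$ has a global minimizer $u^*$, and the quantity
$$E_j:=G(u_j)-G(u^*)+\frac\sigma2\|v_j-u^*\|^2$$
satisfies $E_0\le C\theta\sigma^2$. We prove by induction that $E_j\le(1-\alpha)^jE_0$.

If $E_j\le E_0$, then (3.3) applies to $u_j$ and $u^*$. Hence $\|v_j-u_j\|^2\le C\theta\sigma$ and $\|\nabla G(u_j)\|^2\le2\Lambda_\sigma E_j$. Therefore,
$$G(q_j)\le G(u_j)+\frac{\|\nabla G(u_j)\|^2}{2\Lambda_\sigma}+\Lambda_\sigma\|q_j-u_j\|^2\le G(u_j)+E_j+\sigma\|v_j-u_j\|^2.$$
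So (3.3) applies to $q_j$, with constants independent of $j$, and (3.1) holds at $q_j$. Write $g:=\nabla G(q_j)$. Applying (3.1) to $u_j$ and $u^*$ with weights $1-\alpha$ and $\alpha$ gives
$$G(u_{j+1})\le(1-\alpha)G(u_j)+\alpha G(u^*)+\langle g,q_j-(1-\alpha)u_j-\alpha u^*\rangle-\frac{\alpha\sigma}2\|q_j-u^*\|^2-\frac{\|g\|^2}{2\Lambda_\sigma}.$$
The definition of $v_{j+1}$ gives
$$\frac\sigma2\|v_{j+1}-u^*\|^2\le\frac{(1-\alpha)\sigma}2\|v_j-u^*\|^2+\frac{\alpha\sigma}2\|q_j-u^*\|^2-\alpha\langle g,(1-\alpha)v_j+\alpha q_j-u^*\rangle+\frac{\|g\|^2}{2\Lambda_\sigma}.$$
When these are added, the inner products cancel by the definition of $q_j$. Thus $E_{j+1}\le(1-\alpha)E_j$. The stopping test is therefore met after at most $C\ell/\alpha\lesssim\sigma^{-1/2}$ iterations, and (3.3) gives (a).

Item (b) holds with $p:=\tau w^0+\nabla G(w^+)/(2\sigma)$, because the second term has norm at most $\tau\eta/4$. Next, (2.1) at $w^+$ yields
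$$F(w)\ge F(w^+)+2\sigma\langle d-p,d\rangle-\frac\sigma2\|d\|^2,$$
which implies (c). Finally, adding (3.1) for the pairs $(w,w^+)$ and $(w^+,w)$ shows that $\sigma\|d\|\le\|\nabla G(w)\|+\|\nabla G(w^+)\|$. By (b), we get $\|\nabla F(w^+)\|\le2\|\nabla F(w)\|+C\sigma\tau$, and (d) follows. $\square$

We call the *run* the sequence of proximal steps performed before the first stage that starts with gap at most $\varepsilon$. For the moment, we truncate it after $\lfloor1/\tau\rfloor$ steps. Then the error terms in Lemma 3.2 satisfy
$$\sum\|p\|\le2R,\qquad\sum2\sigma\|p\|^2\le\varepsilon/8.\tag{3.4}$$

The next proposition justifies halving $\sigma$. A stage with small gradients certifies that the multiplier estimate is close to the cone, although the algorithm never computes it.

**Proposition 3.3.** *Lemma 3.2 applies to every step of the run, and all iterates satisfy $\|w\|\le R$ and $y\succeq\exp(-C\ell)\mathbf e$. At the start of every stage of the run, we have*
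$$\sigma\le M^2,\qquad\nu(w)\le\sigma/4,\qquad\|\nabla F(w)\|^2\le\theta\sigma^3,\tag{3.5}$$
*and consequently*
$$F(w)-F^*\le3R^2\sigma.\tag{3.6}$$

*Proof.* The conditions (3.5) hold initially because $M$ is large. They imply (3.6) by (2.1), with $w'$ a minimizer of $F$. In particular, $\sigma\ge\varepsilon/(3R^2)$.

Consider a stage that starts at a point $w_0$ satisfying (3.5), and denote its iterates by $w_1,w_2,\dots$. By Lemma 3.2(c), (3.4) and Assumption 2.1(b), they have norm at most $R$. By Lemma 3.2(a) and induction,
$$\sqrt2\,\|s(w_k)-s(w_l)\|_\infty\le CM\sqrt\theta\,\sigma\le\sigma/100.\tag{3.7}$$
Thus $\nu\le\sigma/3$ throughout the stage, and the lemma applies to each step. Its item (b) gives
$$\big(\mathbf e+s(w_k)/\sigma\big)\circ y_k\succeq y_{k-1}+(\tau\eta/2)\mathbf e.\tag{3.8}$$
The lower bound on $y_k$ now follows from Lemma 2.3(a).

It remains to verify (3.5) for the next stage. We consider two cases.

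*Case 1.* The stage fails. Then $\sigma<M^2$, because $\Lambda^2\le M^3/8$. Since $M^2/\sigma$ is a power of two, $2\sigma\le M^2$. The other two conditions for $2\sigma$ follow from Lemma 3.2(a) and (d).

*Case 2.* The stage does not fail. We only have to show that $\nu(w_M)\le\sigma/8$. Suppose otherwise, and restrict all vectors to a block where $\eta_1(s(w_M))<-\sigma/8$. Let $B_k:=I+\operatorname{Arw}(s(w_k))/\sigma$. By (3.7), $\|B_k-B_M\|\le1/100$.

The matrix $B_M$ has an eigenvalue below $7/8$, with a spectral vector $c$ as eigenvector. It has at most two other eigenvalues. Dividing $[7/8,1]$ into three equal parts, we find $\beta\in(7/8,47/48]$ at distance at least $1/48$ from its spectrum.

Define $v_0:=c$ and $v_k:=B_k^{-1}v_{k-1}$. Let $a_k$ and $b_k$ be the norms of the components of $v_k$ in the eigenspaces of $B_M$ below and above $\beta$, respectively. Then
$$a_{k-1}\le\Big(\beta-\frac1{48}\Big)a_k+\frac{a_k+b_k}{100},\qquad b_{k-1}\ge\Big(\beta+\frac1{48}\Big)b_k-\frac{a_k+b_k}{100}.$$
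Hence $a_{k-1}\ge b_{k-1}$ implies $a_k\ge b_k$, and then $a_{k-1}\le\beta a_k$. As $b_0=0$ and $a_0\ge1/2$, we obtain $\|v_M\|\ge\exp(M/48)/2$.

On the other hand, $\mathbf e\succeq c\succeq0$. So (3.8) and Lemma 2.3(a) give $y_k\succeq(\tau\eta/2)v_k\succeq0$ for $k\ge1$. Since the cone is self-dual, this implies
$$R\ge\|y_M\|\ge(\tau\eta/4)\exp(M/48)\ge\exp(2\ell)/4,$$
which is a contradiction. $\square$

We now divide the run into *phases*. For $\delta=2\varepsilon,4\varepsilon,8\varepsilon,\dots$, phase $\delta$ consists of the stages for which the smallest starting gap seen so far lies in $(\delta/2,\delta]$. There are $\lesssim1$ nonempty phases. We index the steps by $k$, and write $w_k,\sigma_k,d_k,p_k$ for the quantities $w^+,\sigma,d,p$ of step $k$.

**Proposition 3.4.** *In phase $\delta$, all iterates have gap at most $2\delta$, and $\sigma_k\ge\delta/(6R^2)$. After discarding steps that use $\lesssim\delta^{-1/2}$ evaluations in total, there remains a set $\mathcal J$ of consecutive steps whose iterates have gap at least $\delta/4$, and*
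$$\sum_{k\in\mathcal J}\sigma_k\|d_k\|^2\le2\delta,\qquad\sum_{k\in\mathcal J}\sigma_k^2\lesssim\delta.\tag{3.9}$$
*In particular, the phase uses $\lesssim\delta^{-3/2}$ evaluations.*

*Proof.* Lemma 3.2(c) and (3.4) give the upper bound on the gaps, and the first inequality in (3.9) for the whole phase. The bound on $\sigma_k$ follows from (3.6). Thus each stage uses $\lesssim\delta^{-1/2}$ evaluations. We discard the last stage. Every remaining iterate is followed by a stage with starting gap above $\delta/2$, so its own gap is at least $\delta/2-\varepsilon/8\ge\delta/4$.

By Lemma 3.2(b), the last step of a failed stage satisfies
$$\sigma\|d\|^2\ge\theta\sigma^2/36.\tag{3.10}$$
So a stage can fail only if $\sigma^2\le72\delta/\theta$. The stages with $\sigma^2>288\delta/\theta$ therefore form an initial segment of the phase, along which $\sigma$ is halved. There are $\lesssim1$ of them, and we discard them too.

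Let $\mathcal J$ consist of the remaining steps. A failed stage increases $\sigma^2$ by $3\sigma^2$, and any other stage decreases it by $3\sigma^2/4$. Summing over the remaining stages gives
$$\frac34\sum_{\text{not failed}}\sigma^2\le\frac{288\delta}\theta+3\sum_{\text{failed}}\sigma^2.$$
The last sum is at most $72\delta/\theta$ by (3.10). Since a stage has at most $M$ steps, (3.9) follows. Finally,
$$\sum_{k\in\mathcal J}\sigma_k^{-1/2}\le C\delta^{-5/2}\sum_{k\in\mathcal J}\sigma_k^2\lesssim\delta^{-3/2}.\qquad\square$$

To improve this estimate, we use the following condition on the cones of dimension at least three.

**Assumption 3.5.** *There exist a solution $(x^*,z^*)$ of (P1), $\kappa\ge0$ and $\varepsilon_0\in(0,\infty]$ such that*
$$\sum_{i:\ m_i\ge3,\ z_i^*\ne0}\frac{(z_{i0}^*)^2}{\|y_i\|^2}\le\kappa\qquad\text{whenever }F(w)\le F^*+\varepsilon_0.$$

If all $m_i\le2$, the sum is empty and we can take $\kappa=0$ and $\varepsilon_0=\infty$. For arbitrary dimensions, the assumption holds whenever $z^*$ is unique, with $\kappa=2R^2$ and some $\varepsilon_0>0$ that depends on the problem. Indeed, compactness then gives $\|y_i\|^2\ge z_{i0}^*/2$ on a sufficiently small level set.

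**Proposition 3.6.** *Suppose that Assumption 3.5 holds and $2\delta\le\varepsilon_0$. Then phase $\delta$ uses $\lesssim(1+\kappa)^{5/6}\delta^{-2/3}$ evaluations.*

*Proof.* Let $S:=\sum_{k\in\mathcal J}1/\sigma_k$, and define $\Psi(y):=\sum_i\langle z_i^*,\log y_i\rangle$. Since $\sum_iz_{i0}^*\le R^2$, Proposition 3.3 shows that $|\Psi|\le C\ell$ at all iterates.

Fix $k\in\mathcal J$. By the convexity of $f$,
$$\frac\delta4\le F(w_k)-F^*\le\langle\nabla_xF(w_k),x_k-x^*\rangle+\frac12\langle\nabla_yF(w_k),y_k\rangle-\langle s(w_k),z^*\rangle.\tag{3.11}$$
By Lemma 3.2(b), the first two terms on the right are together at most $C\sigma_k(\|d_k\|+\|p_k\|)$. For the third, define $b:=\operatorname{Arw}(y_k)^{-1}z^*$ blockwise. Then $b\in\mathcal K$ by Lemma 2.3(a). Since the $y$-part of $p_k$ also lies in $\mathcal K$, Lemma 3.2(b) gives
$$-\frac{\langle s(w_k),z^*\rangle}{\sigma_k}=-\frac{\langle s(w_k)\circ y_k,b\rangle}{\sigma_k}\le\langle b,y_k-y_{k-1}\rangle.$$
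Lemma 2.3(b), Proposition 3.3 and Assumption 3.5 imply that $\|b-\nabla\Psi(y_k)\|\le C\ell\sqrt\kappa$. By the concavity of $\Psi$,
$$\langle b,y_k-y_{k-1}\rangle\le\Psi(y_k)-\Psi(y_{k-1})+C\ell\sqrt\kappa\,\|d_k\|.$$

We divide (3.11) by $\sigma_k$ and sum over $\mathcal J$. The terms in $\Psi$ telescope. Also, $\sum\|d_k\|\le(2\delta S)^{1/2}$ by (3.9) and the Cauchy-Schwarz inequality. Using (3.4), we obtain
$$\delta S\lesssim1+\sqrt{(1+\kappa)\delta S},$$
and hence $S\lesssim(1+\kappa)/\delta$. Hölder's inequality and (3.9) now yield
$$\sum_{k\in\mathcal J}\sigma_k^{-1/2}\le S^{5/6}\Big(\sum_{k\in\mathcal J}\sigma_k^2\Big)^{1/6}\lesssim(1+\kappa)^{5/6}\delta^{-2/3}.$$
The discarded steps cost $\lesssim\delta^{-1/2}\lesssim\delta^{-2/3}$, which completes the proof. $\square$

## 4 A Lower Bound on the Number of Evaluations

We now show that the exponent $2/3$ cannot be reduced. In this section, $C$ denotes absolute constants.

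**Example 4.1.** Let $T\ge2$ be even, and set
$$a:=\frac1{8T^2},\qquad\omega:=1-\frac1T,\qquad N:=T+\lceil T\log(8T)\rceil.$$
Define $B:\mathbb R^N\to\mathbb R^{N-1}$ by $(Bv)_k:=(v_k-\omega v_{k+1})/2$. Its kernel is spanned by a positive unit vector $\zeta$ with $\zeta_k$ proportional to $\omega^{N-k}$. Since $1/4\le\omega^T\le\exp(-1)$, we have
$$\sum_{k\le T}\zeta_k^2\le\omega^{2(N-T)}\le\frac a8,\qquad\zeta_1\ge\frac{\omega^N}{\sqrt T}\ge\frac1{CT^2}.\tag{4.1}$$
Let $H:=B^\top B-aI$ and $P:=H(H+aI)$, so that $H$ is tridiagonal and $P$ is pentadiagonal. The nonzero singular values of $B$ lie in $[1/(2T),1]$. Hence,
$$H\zeta=-a\zeta,\qquad P\zeta=0,\qquad0\le H^2\le P\le H\le I\ \text{ as quadratic forms on }\zeta^\perp.\tag{4.2}$$

The free variable is $x=(x_1,\dots,x_T)$, with $x_j\in\zeta^\perp\cong\mathbb R^{N-1}$. The $r\ge T$ cones have arbitrary dimensions. With the convention $z_{00}:=1/T$, define for $j=1,\dots,T$
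$$\alpha_j:=a(z_{j-1,0}-z_{j0})+\langle Hx_j,x_j\rangle-a^2,\qquad\beta_j:=2a^2+\langle Px_j,x_j\rangle,$$
$$\varphi_j(x,z):=\max_{0\le t\le1}\Big\{t\alpha_j-\frac{t^2}2\beta_j\Big\}.$$
Let $f_0:=\sum_j\varphi_j$ and $h:=2\big(\|x\|^2+\sum_{i=1}^rz_{i0}-1\big)$. The objective function is
$$f:=\max_{0\le t\le1}\Big\{(1-t)f_0+th-\frac{t^2}2\Big\}.$$
Finally, let $b$ be the first coordinate vector of $\mathbb R^N$, and put $\rho:=1/(\zeta_1\sqrt r)$. The starting point is given by $y^0:=\mathbf e/\sqrt r$ and $x_j^0:=\rho(b-\zeta_1\zeta)$.

We take $r\ge CT^8$, with $C$ so large that $18\rho^2\le a^2$ and $r\ge4T^2$. This is possible by (4.1).

**Lemma 4.2.** *In Example 4.1, $f$ is convex and differentiable, and $F^*=0$. Assumption 2.1 holds with $R=2$, $\eta=r^{-1/2}$ and an absolute constant $L$. Moreover, the following statements hold.*

- (a) *If $\|y_T\|^2\le a/2$, then $F(w)\ge1/(16T^3)$.*
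- (b) *If $\|w\|\ge2$, then $F(w)\ge1$ and $\nabla F(w)=4w$.*

*Proof.* By (4.2), the expression defining $\varphi_j$ is convex in $(x,z)$ for each $t$. Thus $\varphi_j$, $f_0$ and $f$ are convex. They are differentiable because the maximizing $t$ is always unique. For $\varphi_j$, this $t$ is the projection of $\alpha_j/\beta_j$ onto $[0,1]$, so $\nabla\varphi_j$ is locally Lipschitz.

Almost everywhere, the Hessian of $\varphi_j$ is the matrix $2tH-t^2P$ acting on $x_j$, plus the term $\xi\xi^\top/\beta_j$ when $0<t<1$, where $\xi:=\nabla\alpha_j-t\nabla\beta_j$. By (4.2),
$$\|\xi\|^2\le2a^2+4\|Hx_j\|^2\le4\beta_j.$$
Hence this Hessian has norm at most $6$. Each variable occurs in at most two terms, so $\nabla f_0$ is $12$-Lipschitz. Also, $\|\nabla f_0(0)\|_\infty\le a$. We have $\nabla f=(1-t)\nabla f_0+t\nabla h$, where now $t$ is the projection of $h-f_0$ onto $[0,1]$. Assumption 2.1(c) follows with an absolute $L$.

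Clearly $f\ge f_0\ge0$. Equality holds at $x=0$, with $z_j=\mathbf e/T$ for $j\le T$ and all other blocks zero. So $F^*=0$. Choosing $t=1$ in each $\varphi_j$ gives
$$f_0\ge a(1/T-z_{T0})-2Ta^2,$$
which proves (a).

At $z=y\circ y$, we have $f_0\le1+\|w\|^2$ and $h=2\|w\|^2-2$. If $\|w\|\ge2$, then $h-f_0\ge1$, and (b) follows. Finally, $\|w^0\|^2\le2$ gives $F(w^0)\le3$, while $F(w)\ge2\|w\|^2-5/2$ everywhere. Hence Assumption 2.1(b) holds with $R=2$. $\square$

**Proposition 4.3.** *For every general-purpose solver, there exists an orthogonal matrix $U$ such that its first $T^2/2$ queries $q$ on Example 4.1 satisfy $F(Uq)-F^*\ge1/(16T^3)$.*

*Proof.* We proceed in two steps.

*Step 1: A chain of subspaces.* The subspace where $\bar y_i=0$ for all $i$ contains $w^0$ and is mapped into itself by $\nabla F$. On it, we use the orthonormal coordinates
$$v_j:=x_j+y_{j0}\zeta\in\mathbb R^N\quad(j\le T),\qquad(y_{i0})_{i>T}\in\mathbb R^{r-T}.$$
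By (4.2), and with $y_{00}^2:=1/T$,
$$\alpha_j=ay_{j-1,0}^2+\langle Hv_j,v_j\rangle-a^2,\qquad\beta_j=2a^2+\langle Pv_j,v_j\rangle.$$
At $w^0$, every $v_j$ equals $\rho b$, and the component $d\in\mathbb R^{r-T}$ satisfies $\|d\|^2\ge1/2$. Let $\mathcal D$ be the orthogonal complement of $d$ in $\mathbb R^{r-T}$. Define $\mathcal V_{j,k}$ as the span of $w^0$, the space $\mathcal D$, all coordinates of $v_1,\dots,v_{j-1}$, and the first $k$ coordinates of $v_j$. We claim that, for $1\le j,k\le T$,
$$w\in\mathcal V_{j,k}\quad\Longrightarrow\quad F(w)\ge\frac1{16T^3}\ \text{ and }\ \nabla F(w)\in\mathcal V_{j,k+2}.\tag{4.3}$$

By Lemma 4.2(b), we may assume that $\|w\|\le2$. Taking the inner product with $d$ shows that the coefficient of $w^0$ in $w$ has absolute value at most $3$. Therefore $\|v_i\|^2\le9\rho^2\le a^2/2$ for $j<i\le T$. Since $v_j$ is supported on its first $T$ coordinates, (4.1) gives $y_{j0}^2=\langle v_j,\zeta\rangle^2\le a/2$. Thus $y_{i0}^2\le a/2$ for $j\le i\le T$, and Lemma 4.2(a) gives the first assertion.

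These bounds also give $\alpha_i\le0$ for $i>j$, so the corresponding terms $\varphi_i$ have zero gradient. The only contribution of $f_0$ to the gradient in the blocks $v_j,\dots,v_T$ is then $(2tH-t^2P)v_j$, for some $t\in[0,1]$. This vector is supported on the first $k+2$ coordinates of block $j$. The contribution of $h$ is a multiple of $w$. This proves (4.3).

Now list the spaces $\mathcal V_{j,k}$, for $j=1,\dots,T$ and $k=1,3,\dots,T-1$, in lexicographic order. We obtain an increasing sequence $\mathcal W_1,\dots,\mathcal W_{T^2/2}$, to which we append the whole space. By (4.3), $\nabla F(\mathcal W_l)\subseteq\mathcal W_{l+1}$ for all $l\le T^2/2$.

*Step 2: The choice of $U$.* We give the solver the starting point $w^0$, and define $U$ gradually as a linear isometry, beginning with $Uw^0=w^0$. Before query $l$, its image will be contained in $\mathcal W_l$ and will have dimension at most $2l-1$.

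Suppose that query $q$ has a nonzero component orthogonal to the current domain. We map the direction of this component to a unit vector of $\mathcal D$ orthogonal to the current image. Such a vector exists because $\dim\mathcal D>T^2$. In any case, $Uq\in\mathcal W_l$, and so $g:=\nabla F(Uq)\in\mathcal W_{l+1}$.

If $g$ has a nonzero component orthogonal to the image, we assign to its direction a new unit preimage orthogonal to the domain. We then return $F(Uq)$ and $U^{-1}g$.

After $T^2/2$ queries, we extend $U$ to an orthogonal matrix. All the answers are correct for this matrix, and the result follows from (4.3). $\square$

We can now collect the results of Sections 3 and 4.

**Theorem 4.4.** *There exist absolute constants $p$, $L_0$ and $C_0$ for which the following statements hold.*

(a) *Let $f$ be convex and differentiable, let Assumption 2.1 hold, and let $\varepsilon\in(0,1]$. Put $\Gamma:=C(L,R)\log^p(2/(\varepsilon\eta))$, for a suitable constant $C(L,R)$. Then Algorithm 3.1 reaches accuracy $\varepsilon$ within*

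- *$\Gamma\varepsilon^{-2/3}$ evaluations, if all $m_i\le2$;*
- *$\Gamma\big(\varepsilon_0^{-3/2}+(1+\kappa)^{5/6}\varepsilon^{-2/3}\big)$ evaluations, for arbitrary $m_i$, if Assumption 3.5 holds;*
- *$\Gamma\varepsilon^{-3/2}$ evaluations in every case.*

(b) *Let $0<\varepsilon<1/128$, and let $\mathcal K$ be any product of $r\ge C_0\varepsilon^{-8/3}$ second-order cones. Then there exists a convex problem (P1) satisfying Assumption 2.1, with $L=L_0$, $R=2$ and $y^0=\mathbf e/\sqrt r$, on which no general-purpose solver reaches accuracy $\varepsilon$ within $\varepsilon^{-2/3}/51$ evaluations.*

*Proof.* Summing Proposition 3.4 over the phases shows that the run uses $\lesssim\varepsilon^{-3/2}$ evaluations. This is less than $\lfloor1/\tau\rfloor$, so the truncation never occurs and the run ends with gap at most $\varepsilon$. This gives the third bound in (a). Using Proposition 3.6 for the phases with $2\delta\le\varepsilon_0$ gives the second, and the first is the case $\kappa=0$, $\varepsilon_0=\infty$.

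For (b), apply Lemma 4.2 and Proposition 4.3 with the largest even $T$ such that $16T^3\varepsilon<1$. Then $T\ge(16\varepsilon)^{-1/3}/2$, and so $T^2/2\ge\varepsilon^{-2/3}/51$. $\square$

With $r=\lceil C_0\varepsilon^{-8/3}\rceil$ and $\eta=r^{-1/2}$, the factor $\Gamma$ is polylogarithmic in $1/\varepsilon$. The two bounds therefore match, up to this factor, when all $m_i\le2$.

For comparison, an accelerated method with a proximal function adapted to $\|\cdot\|_1$ solves (P1) with $O(\sqrt{\log(r+1)/\varepsilon})$ gradients of $f$, for fixed $L$ and $R$ [16]. A solver that knows the blocks can recover $\nabla f$ from $\nabla F$ at any interior $y$. So the loss in item (b) is caused only by hiding the structure.

## 5 Conclusions

We have determined, up to logarithmic factors, the deterministic first-order complexity of smooth convex problems with classical squared slack variables, for solvers that cannot rely on the coordinate system. Under Assumption 2.1 it is $\varepsilon^{-2/3}$, strictly between the orders of the projected gradient method and of its accelerated version. The lower bound holds for second-order cones of any dimension, and the same exponent is attained for them under Assumption 3.5.

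Two questions remain open. When cones of dimension at least three can approach their vertices, our bounds only place the optimal exponent between $2/3$ and $3/2$. Also, the lower bound does not cover randomized solvers.
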